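# Binomial Net Metering: A Minimax Meter-Only Billing Rule for Energy Communities with Strategic Members

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy community under net energy metering (NEM) receives one bill and must divide it among its $N$ members. We determine how much welfare is lost when the division uses meter readings alone and members anticipate their effect on prices. Members have concave utilities and bounded readings, and may own storage and face arbitrarily correlated uncertainty. Their plans respond to exogenous information but not to one another's past actions, and noise keeps the community's net reading almost surely nonzero.

Among all meter-only rules that recover the bill and never charge a member more than NEM would, the smallest worst-case welfare loss at a Nash equilibrium is exactly

$$n\binom{2n}{n}4^{-n}\,V\;\sim\;V\sqrt{N/(2\pi)},\qquad n=\lfloor N/2\rfloor .$$

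Here $V$ is the value of the NEM spread on one member's largest possible trade. The minimum is attained by Binomial NEM (B-NEM), whose buy and sell rates are explicit polynomials in the ratio of the two sides of the market. The same amount bounds what any coalition can gain by leaving. Order $\sqrt N$ is unavoidable even at the best equilibrium, while the mid-market-rate and supply-demand-ratio rules can lose order $N$.

## I. Introduction

We study how an energy community should divide the bill it receives from a distribution system operator (DSO). Under NEM, the DSO charges more for imports than it pays for exports. Members therefore save by netting their consumption, and the way the savings are divided determines how they operate their loads and batteries.

Alahmed and Tong [1] proposed four axioms for community pricing and showed that Dynamic NEM (D-NEM) satisfies them while maximizing welfare. Their result requires the operator to obtain the members' true demand curves, and it requires members to take prices as given. Their extension to storage is not welfare optimal in general.

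We ask what the same axioms allow when the operator sees only the meters, members are strategic, and storage and uncertainty are present.

### A. Related Work

*Ex-ante* rules compute prices from reported information. Besides D-NEM, these include the threshold rule of Jeon, Tong, and Zhao [2] for stochastic, deferrable demand. Its per-member loss is shown to vanish in large homogeneous communities of price takers under a light-traffic condition. Misreporting and finite-community bounds are left open there.

*Ex-post* rules use meter readings. The rule of Chakraborty et al. [3] lies in the core when consumption is fixed. The mid-market-rate (MMR) [4] and supply-demand-ratio (SDR) [5] rules set rates from gross supply and demand. Fabi et al. [6] axiomatize such ratio rules and analyze a mean-field population of price takers. Fabi and Leloup [7] compute approximate Nash equilibria in a small community and find a gap to the optimum. These works do not optimize a finite-$N$ equilibrium guarantee over billing rules.

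Truthful double auctions [8], [9] and Nash implementation [10] address strategic behavior through bids or messages. They lie outside the class studied here.

The additive worst-case criterion appears in Moulin and Shenker [11]. Equilibrium guarantees for particular cost-sharing methods are given in [12], [13]. Our upper bound uses the first-order argument of that literature, known in general form as local smoothness [14]. Theorem 3 uses the envelope method of Myerson and Satterthwaite [15], and Proposition 3 is in the spirit of [16]. To our knowledge, the binomial tariff and the matching lower bound over all rules are new.

### B. Summary of Results and Contributions

We assume concave utilities, bounded readings, plans adapted to exogenous information, and an almost surely nonzero aggregate reading. We prove the following.

1. B-NEM satisfies the four axioms for every realization of the readings. At every equilibrium, the welfare loss and the gain of any departing coalition are at most $\kappa_nV$, with $\kappa_n$ defined in (1) (Theorem 1).
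2. No individually rational, profit-neutral, meter-only rule has a smaller worst-case loss, for any $N\ge2$ and any horizon. This includes nonlinear, discontinuous, discriminatory, and history-dependent rules (Theorem 2).
3. There is one community in which every equilibrium of every such rule loses at least $(\sqrt2-1-o(1))\kappa_nV$ (Theorem 3).
4. MMR and SDR have worst-case loss of order at least $N$. Without individual rationality and cost causation, a loss of at most $4V$ is achievable (Propositions 2 and 3).

### C. Notations

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $n=\lfloor N/2\rfloor$. We write $[x]^\pm=\max\{\pm x,0\}$, and $z_{\mathcal Ht}=\sum_{i\in\mathcal H}z_{it}$ for $\mathcal H\subseteq\mathcal N$. The order $\preceq$ is element-wise. For $m\ge1$, define

$$\kappa_m:=m\binom{2m}{m}4^{-m}.\tag{1}$$

Standard binomial estimates give $\sqrt m/2\le\kappa_m\le\sqrt{m/\pi}$ and $\kappa_m\sim\sqrt{m/\pi}$.

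## II. Energy Community Model

In interval $t=1,\dots,T$, the DSO charges

$$P_t^{\rm NEM}(x)=\pi_t^+[x]^+-\pi_t^-[x]^-,\qquad \pi_t^-\ge0,\quad \Delta_t:=\pi_t^+-\pi_t^->0.$$

Member $i$ has net consumption, or *reading*, $z_{it}\in[-M,M]$. Losses are measured in units of

$$V:=M\sum_{t=1}^T\Delta_t .$$

### A. Member Resources

A *community* consists of a probability space and, for each member $i$:

- a nonempty convex set $\mathcal Z_i$ of *plans*, each a random vector $z_i\in[-M,M]^T$;
- a concave expected utility $U_i:\mathcal Z_i\to\mathbb R$.

For a household with flexible loads, renewables, and a battery, $\mathcal Z_i$ contains the readings produced by feasible device schedules adapted to the household's information. The value $U_i(z_i)$ is the best expected consumption utility plus salvage value among the schedules that produce $z_i$.

With concave device utilities, and with the usual relaxation that treats charging and discharging as separate variables, the assumptions above hold. State-of-charge limits and deadlines may bind. Information may be private or common, and no independence is required.

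**Definition 1 (Noisy community).** A community is *noisy* if $\Pr[z_{\mathcal Nt}=0]=0$ for every $t$ and every profile of feasible plans.

It suffices that in each interval one meter contains an unforeseen, independent, additive disturbance with a density, however small. Theorem 1 also treats communities without noise.

### B. Community Pricing and Member Surplus

A *meter-only rule* is a Borel map $P:[-M,M]^{N\times T}\to\mathbb R^N$ from all readings to bills for the horizon. The surplus of member $i$ is

$$S_i(z):=U_i(z_i)-\mathbb E\,P_i(z).$$

A coalition $\mathcal H$ that faces the DSO on its own can obtain

$$W^*(\mathcal H):=\sup_{y_i\in\mathcal Z_i}\Big\{\sum_{i\in\mathcal H}U_i(y_i)-\mathbb E\sum_tP_t^{\rm NEM}(y_{\mathcal Ht})\Big\}.$$

We write $W(z)$ for the expression in braces when $\mathcal H=\mathcal N$ and $y=z$. The benchmark $W^*(\mathcal N)$ respects the members' information constraints. Under common information it is the centralized stochastic optimum.

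### C. Axiomatic Community Pricing

An inflexible member can have any readings. We therefore impose the axioms of [1] at every array $z$.

**Axiom 1 (Uniform payment).** If $z_i=z_j$, then $P_i=P_j$.

**Axiom 2 (Monotonicity and cost causation).** If $z_i\preceq z_j$, then $P_i\le P_j$. Also, $P_i\ge0$ if $z_i\succeq0$, and $P_i\le0$ if $z_i\preceq0$.

**Axiom 3 (Individual rationality).** $P_i(z)\le\sum_tP_t^{\rm NEM}(z_{it})$.

**Axiom 4 (Profit neutrality).** $\sum_iP_i(z)=\sum_tP_t^{\rm NEM}(z_{\mathcal Nt})$.

Under Axiom 3, a member who best responds earns at least the standalone optimum $W^*(\{i\})$.

## III. Decentralized Welfare Maximization

### A. Members' Equilibrium Policy

The operator announces $P$, members choose plans, and bills are issued at the end of the horizon. A profile is an *equilibrium* if no member can raise $S_i$ by changing plans, taking the resulting change in prices into account. Plans react to exogenous information, such as weather, but not to other members' past readings.

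Equilibria may be mixed. Adjoining independent private lotteries to the probability space turns mixed plans into plans of another community. That community has the same values $W^*(\mathcal H)$, and it is noisy if the original one is.

### B. Operator's Pricing Problem

The operator knows only $N$, $M$, and the tariff. It minimizes

$$\mathcal L(P):=\sup\big\{W^*(\mathcal N)-W(z):\ z\text{ is an equilibrium of a noisy community under }P\big\}.$$

Some restriction such as noise is needed. Under Axioms 3 and 4, the only member with nonzero readings pays exactly the NEM bill. With $n$ buyers valuing energy at $\pi_t^+$ and $n$ sellers with cost $\pi_t^-$, the all-zero profile is then an equilibrium of every such rule, and it loses $nV$. This is the familiar no-trade equilibrium of market games [17].

## IV. Minimax Policy and Properties

### A. Binomial NEM

Define the polynomial

$$h(r):=2^{-(2n-1)}\sum_{k=0}^{n-1}\binom{2n-1}{n+k}r^k.\tag{2}$$

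The rule is applied in each interval separately, so we drop the index $t$.

**Binomial NEM.** *Let $D=\sum_i[z_i]^+$ and $G=\sum_i[z_i]^-$ be gross demand and gross supply, and let $r=\min\{D,G\}/\max\{D,G\}$. Member $i$ pays $\pi^b[z_i]^+-\pi^s[z_i]^-$, where*

$$(\pi^b,\pi^s)=\begin{cases}\big(\pi^+-\Delta\,rh(r),\ \ \pi^+-\Delta\,h(r)\big),&D\ge G,\\[2pt]\big(\pi^-+\Delta\,h(r),\ \ \pi^-+\Delta\,rh(r)\big),&D\le G.\end{cases}\tag{3}$$

*If $D=G=0$, nobody pays.*

Since $h(1)=1/2$, the two cases agree at $D=G$. Appendix A gives a numerical example.

*1) Structural properties.* B-NEM is an internal NEM tariff whose rates lie between those of the DSO. The larger side of the market receives the fraction $h(r)$ of the netting savings. Replacing $h$ by the constant $1/2$ gives MMR.

**Proposition 1 (Axioms and existence).** *B-NEM satisfies Axioms 1–4. If each $\mathcal Z_i$ is compact and each $U_i$ is continuous in the $L^1$ norm, a mixed equilibrium exists. If, in addition, $\max\{D_t,G_t\}\ge M(1+\sqrt n)/2$ almost surely for all $t$ and all feasible profiles, a pure equilibrium exists.*

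*Proof:* See Appendix B. ∎

*2) Intuition.* Welfare is lost when members face different marginal prices. One source of difference is the gap between the buy and sell rates, which profit neutrality forces unless both rates equal the DSO's. The other source is each member's effect on the rates. Rates that move quickly toward the DSO's reduce the first and increase the second. The polynomial (2) makes their sum constant:

$$\underbrace{n(1-r)h(r)}_{\text{rate gap}}+\underbrace{r\,\big[(1+r)h(r)\big]'}_{\text{price impact}}=\kappa_n.\tag{4}$$

### B. Welfare and Stability

**Theorem 1 (Welfare and approximate group rationality).** *Let $z$ be any equilibrium of a noisy community under B-NEM. For any disjoint coalitions $\mathcal H_1,\dots,\mathcal H_m$,*

$$\sum_{l=1}^m\Big(W^*(\mathcal H_l)-\sum_{i\in\mathcal H_l}S_i(z)\Big)\le\kappa_nV.\tag{5}$$

*In particular, $W^*(\mathcal N)-W(z)\le\kappa_nV$. For a community that is not noisy, (5) holds after adding*

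$$M\sum_t\Delta_t\Big(\tfrac12\Pr[D_t=G_t>0]+n\Pr[D_t=G_t=0]\Big)$$

*to its right-hand side.*

*Proof:* See Appendix B. ∎

In a noisy community, the loss per member is thus at most $V/\sqrt{2\pi N}$. Exact net-zero operation with nonzero trade adds at most $V/2$ to the total.

### C. Minimax Optimality

**Theorem 2 (Exact minimax loss).** *Let $P$ be any meter-only rule satisfying Axioms 3 and 4. For every $\epsilon>0$, there is a noisy community with affine utilities that has a strict pure equilibrium losing at least $\kappa_nV-\epsilon$. Consequently,*

$$\min_{P\text{ satisfying Axioms 3–4}}\mathcal L(P)\;=\;\mathcal L(\text{B-NEM})\;=\;\kappa_nV .$$

*Proof:* See Appendix B. ∎

Uniformity and cost causation therefore cost nothing in the worst case. Neither do storage and other intertemporal constraints, since the value is the sum of the single-interval values.

The proof uses two ideas. Under exponentially distributed noise, a member's expected marginal bill is essentially the expected bill divided by the noise scale. Profit neutrality thus fixes a sum of marginal prices. Mixing over many noise scales then turns this local information into a bound on every deviation, however irregular the rule is.

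The equilibrium in that proof has very little trade. The next result shows that selecting a better equilibrium cannot change the order of the loss.

**Theorem 3 (Loss at the best equilibrium).** *For every $\epsilon>0$, there is a noisy community with private information in which every equilibrium of every meter-only rule satisfying Axioms 3 and 4 loses at least*

$$\big(\kappa_N-\kappa_{\lceil N/2\rceil}\big)V-\epsilon .$$

*As $N\to\infty$, $\kappa_N-\kappa_{\lceil N/2\rceil}\sim(\sqrt2-1)\kappa_n$.*

*Proof:* See Appendix B. ∎

### D. Comparison with Other Rules

A *ratio rule* uses rates $\pi_t^b(\rho)\ge\pi_t^s(\rho)$ that are nonincreasing functions of $\rho=G_t/D_t$.

**Proposition 2 (Ratio rules).** *For every ratio rule $P$ and every $\rho\in(0,\infty)\setminus\{1\}$,*

$$\mathcal L(P)\ge nM\sum_t\big(\pi_t^b(\rho)-\pi_t^s(\rho)\big).$$

*Proof:* See Appendix B. ∎

The rates of MMR and SDR do not depend on $N$, and they have a positive gap for $0<\rho<1$. Their worst-case loss is therefore at least linear in $N$. For MMR, letting $\rho\to0$ gives $\mathcal L\ge nV/2$.

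**Proposition 3 (Role of individual rationality).** *There is a meter-only rule satisfying Axioms 1 and 4 with $\mathcal L(P)\le4V$ for every $N$.*

*Proof:* See Appendix B. ∎

## V. Numerical Results

Table I evaluates the closed-form bounds. The case $N=23$ is the community size studied in [1].

**Table I. Worst-case welfare loss in units of $V$ (rounded).**

| $N$ | 2 | 4 | 10 | 23 | 100 | 1000 |
|---|---|---|---|---|---|---|
| B-NEM, exact | 0.50 | 0.75 | 1.23 | 1.85 | 3.98 | 12.61 |
| MMR, lower bound | 0.50 | 1.00 | 2.50 | 5.50 | 25.0 | 250 |
| Best equilibrium under Axioms 3–4, lower bound | 0.25 | 0.34 | 0.53 | 0.76 | 1.66 | 5.23 |

MMR coincides with B-NEM for $N\le3$. Its worst-case loss is strictly larger for every $N\ge4$.

## VI. Conclusion

For noisy communities with concave utilities, billing from meters alone under individual rationality and profit neutrality costs exactly $\kappa_nV$ in the worst case. A two-rate tariff attains this value without reports, forecasts, or a model of the members' batteries.

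The guarantee is additive, so it is informative when the gains from sharing are large compared with $V\sqrt N$. It does not cover strategies that react to other members' past readings, nonconvex devices, or network constraints. The exact constant for the best equilibrium remains open.

## Appendix A: Binomial NEM Numerical Example

Let $N=4$, so that $h(r)=(3+r)/8$. Let $\pi^+=0.5$ and $\pi^-=0.2$ dollars per kWh, and suppose the readings are $(3,\,1,\,-1.5,\,-0.5)$ kWh.

Then $D=4$, $G=2$, $r=1/2$, and $h(r)=7/16$. By (3), $\pi^b=0.434375$ and $\pi^s=0.36875$. The operator collects $4\pi^b-2\pi^s=1$ dollar, which is the DSO's charge for importing 2 kWh.

## Appendix B: Proofs

**Lemma 1.** *The polynomial $h$ has positive coefficients, satisfies $h(1)=1/2$, and solves (4).*

*Proof.* The value at $1$ follows from the symmetry of the binomial coefficients. The left side of (4) equals

$$\big(n-(n-1)r\big)h+r(1+r)h'.$$

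Write $h=\sum_kh_kr^k$ with $h_n=0$. For $1\le k\le n$, the coefficient of $r^k$ above is $(n+k)h_k-(n-k)h_{k-1}$, which vanishes by (2). The constant term is $nh_0=\kappa_n$. ∎

**Lemma 2 (Marginal prices).** *In one interval of B-NEM, each bill is Lipschitz in the member's own reading, uniformly in the other readings, and has one-sided derivatives. For each $i$, let $m_i$ be either one-sided derivative at $z$. Then $m_iz_i\ge P_i(z)$, and there is $p\in[\pi^-,\pi^+]$ with*

$$\sum_i|m_i-p|\le\Delta\cdot\begin{cases}\kappa_n,&D\ne G,\\ \kappa_n+\frac12,&D=G>0,\\ n,&D=G=0.\end{cases}$$

*The price $p$ is a Borel function of $z$ and the chosen sides.*

*Proof.* Since $0\le rh\le h\le1/2$, we have $\pi^-\le\pi^s\le\pi^b\le\pi^+$.

*Case $D>G$.* Here $r=G/D$. Differentiating (3) gives

$$m_i=\pi^b+\Delta\frac{z_i}{D}\,r\,(rh)'\quad(z_i>0),\qquad m_i=\pi^s-\Delta\frac{|z_i|}{D}\,h'\quad(z_i<0).$$

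If $z_i=0$, continuity of the rates gives right derivative $\pi^b$ and left derivative $\pi^s$.

Thus $m_i=a_i+d_i$, where $a_i\in\{\pi^b,\pi^s\}$, $a_iz_i=P_i$, and $d_iz_i\ge0$. This proves $m_iz_i\ge P_i$. Moreover,

$$\sum_i|d_i|=\Delta\big(r(rh)'+rh'\big)=\Delta\,r\,[(1+r)h]'.$$

Let $p$ be the more frequent value among the $a_i$, taking $\pi^b$ in a tie. At most $n$ of the $a_i$ differ from $p$, each by $\Delta(1-r)h$. Identity (4) gives $\sum_i|m_i-p|\le\Delta\kappa_n$.

*Case $D<G$.* This follows by replacing $z$ with $-z$ and reflecting prices about $(\pi^++\pi^-)/2$.

*Case $D=G>0$.* Both rates equal $p=(\pi^++\pi^-)/2$. The one-sided derivatives are the limits from the two previous cases. Hence $m_i=p+d_i$ with $d_iz_i\ge0$ and

$$|d_i|\le\Delta\frac{|z_i|}{D}\big(h(1)+h'(1)\big).$$

At $r=1$, (4) reads $h(1)+2h'(1)=\kappa_n$. Therefore $\sum_i|d_i|\le\Delta(\kappa_n+\frac12)$.

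*Case $D=G=0$.* A lone trader pays the NEM bill, so $m_i\in\{\pi^+,\pi^-\}$. Take $p$ to be the more frequent value.

Finally, each bill is continuous in the own reading and smooth except at $z_i=0$ and $D=G$. Its derivatives are uniformly bounded by the estimates above, so it is Lipschitz. ∎

### Proof of Proposition 1

Axioms 1–3 hold because all members face the same rates and $0\le\pi^-\le\pi^s\le\pi^b\le\pi^+$. For $D\ge G$, the identity $rD=G$ gives $\pi^bD-\pi^sG=\pi^+(D-G)$. The other case is symmetric, so Axiom 4 holds.

Bills are continuous on the cube of readings, including at $0$, where $|P_i|\le\pi^+|z_i|$. Expected bills are therefore continuous in $L^1$. By [18], a game with compact metric strategy sets and continuous payoffs has a mixed equilibrium. It has a pure equilibrium if the sets are also convex subsets of a normed space and each payoff is concave in the player's own strategy.

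It remains to show that a bill is convex in the own reading on any segment along which $\max\{D,G\}\ge M(1+\sqrt n)/2$. By the formulas in Lemma 2, its derivative can only jump upward at $z_i=0$ and at $D=G$. By symmetry it suffices to consider a buyer.

When $D<G$, the bill $z_i(\pi^-+\Delta h(D/G))$ is convex because $h$ has positive coefficients. When $D>G$, its second derivative is

$$\frac\Delta D\sum_kh_k(k+1)r^{k+1}\Big(2-\frac{z_i}D(k+2)\Big).$$

The mean of $k+2$ under the weights $h_k(k+1)r^k$ is nondecreasing in $r$. Equation (4) and its derivative give $h'(1)=\kappa_n/2-1/4$ and $h''(1)=(n-1)/4-2h'(1)$. At $r=1$ the mean is therefore

$$\frac{h''(1)+4h'(1)+2h(1)}{h'(1)+h(1)}=2+\frac{n-1}{2\kappa_n+1}\le1+\sqrt n,$$

where we used $2\kappa_n\ge\sqrt n$. Since $z_i/D\le2/(1+\sqrt n)$, the second derivative is nonnegative. ∎

### Proof of Theorem 1

Fix feasible plans $y_i$, with $y_i=z_i$ for members outside the coalitions. Let $m_{it}$ be the derivative of member $i$'s bill in interval $t$, taken from the right if $y_{it}\ge z_{it}$ and from the left otherwise.

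For $\lambda\in(0,1]$, the plan $z_i^\lambda=z_i+\lambda(y_i-z_i)$ is feasible. Concavity and the equilibrium condition give

$$U_i(y_i)-U_i(z_i)\le\frac{U_i(z_i^\lambda)-U_i(z_i)}\lambda\le\frac{\mathbb E\big[P_i(z_i^\lambda,z_{-i})-P_i(z)\big]}\lambda .$$

Let $\lambda\downarrow0$. By Lemma 2 and dominated convergence,

$$U_i(y_i)-U_i(z_i)\le\mathbb E\sum_tm_{it}(y_{it}-z_{it}).\tag{6}$$

Let $p_t$ be the price supplied by Lemma 2. Since $\sum_tm_{it}z_{it}\ge P_i(z)$, inequality (6) yields

$$U_i(y_i)-\mathbb E\sum_tp_ty_{it}\le S_i(z)+M\,\mathbb E\sum_t|m_{it}-p_t|.$$

Because $p_t\in[\pi_t^-,\pi_t^+]$, we have $P_t^{\rm NEM}(x)\ge p_tx$ for all $x$. Summing over the coalitions gives

$$\sum_l\Big(\sum_{i\in\mathcal H_l}\big(U_i(y_i)-S_i(z)\big)-\mathbb E\sum_tP_t^{\rm NEM}(y_{\mathcal H_lt})\Big)\le M\sum_t\mathbb E\sum_{i\in\mathcal N}|m_{it}-p_t|.$$

Bound the right side by Lemma 2 and take the supremum over $y$. In a noisy community, $D_t\ne G_t$ almost surely, which gives (5). The other two cases of Lemma 2 give the additional term. Finally, Axiom 4 gives $\sum_iS_i(z)=W(z)$. ∎

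### Reduction Used in Theorems 2 and 3

Both proofs use readings that are constant over time: $z_{it}=Mv_i$ with $v_i\in[-1,1]$. Put $\Pi=\frac M2\sum_t(\pi_t^++\pi_t^-)$. Then

$$\sum_tP_t^{\rm NEM}(Mx)=\Pi x+\tfrac V2|x|.$$

Define $\varphi_i$ by $P_i=\Pi v_i+\frac V2\varphi_i(v)$. Axioms 3 and 4 imply

$$\varphi_i(v)\le|v_i|,\qquad\sum_i\varphi_i(v)\ge\Big|\sum_iv_i\Big|,\qquad\varphi_i(v)\ge|v_i|-2\sum_{l\ne i}|v_l|,\tag{7}$$

where the third inequality follows from the first two. Nothing else about the rule is used, apart from measurability.

We take utilities $U_i=\Pi\,\mathbb Ev_i+\frac V2u_i$. In units of $V/2$, the surplus of member $i$ is then $u_i-\mathbb E\varphi_i$, and welfare is $\sum_iu_i-\mathbb E|\sum_iv_i|$.

**Lemma 3.** *If $X$ and $Y$ are independent sums of $m$ independent unit exponentials, then $\mathbb E|X-Y|=2\kappa_m$.*

*Proof.* The sum $X+Y$ has mean $2m$. It is independent of $(X-Y)/(X+Y)$, whose density on $[-1,1]$ is proportional to $(1-y^2)^{m-1}$. Hence

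$$\mathbb E|X-Y|=2m\,\frac{\int_0^1y(1-y^2)^{m-1}dy}{\int_0^1(1-y^2)^{m-1}dy}=\frac{(2m-1)!!}{(2m-2)!!}=2\kappa_m.\qquad∎$$

### Proof of Theorem 2

*Step 1: The community.* Fix an integer $J\ge2N$. Set $\sigma_i=1$ for $i\le n$ and $\sigma_i=-1$ for $n<i\le2n$. If $N$ is odd, the last member has the single plan $v_N=0$. That member has $\varphi_N\le0$, so (7) holds for the first $2n$ members on their own.

Let $\xi_1,\dots,\xi_{2n}$ be independent with density $ce^{-s}$ on $[0,J]$, where $c=(1-e^{-J})^{-1}<1.02$. Note that $\mathbb E\xi_i\le1$. Independently, draw $j$ uniformly from $\{1,\dots,J\}$, and set $\varepsilon_j=2^{-j}J^{-2}$. Nobody observes these variables.

Member $i$ chooses a number $\theta_i\in[0,1-1/J]$ and has

$$v_i=\sigma_i(\theta_i+\varepsilon_j\xi_i),\qquad u_i=\eta_i\theta_i .$$

The slopes $\eta_i$ are chosen in Step 3. We have $|v_i|\le1$, and $\sum_iv_i$ has a density, so the community is noisy.

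*Step 2: Deviations at one scale.* Fix $i$ and $j$, and let all other members choose $0$. Define

$$\psi(s)=\varepsilon_j^{-1}\,\mathbb E\,\varphi_i\big(\sigma_i\varepsilon_js,\ (\sigma_l\varepsilon_j\xi_l)_{l\ne i}\big),\qquad\tau_{ij}=\mathbb E\,\psi(\xi_i).$$

By (7), $s-2N\le\psi(s)\le s$. Hence $-2N\le\tau_{ij}\le1$.

Given $j$, choosing $\theta_i=\varepsilon_ja$ instead of $0$ raises the expectation of $\varphi_i$ by $\varepsilon_jg(a)$, where $g(a)=\mathbb E\psi(\xi_i+a)-\tau_{ij}$. We claim that

$$g(a)\ge\tau_{ij}\,a-3N\min\{a^2,1\}.\tag{8}$$

For $a\ge1$, the bounds on $\psi$ give $g(a)\ge a-2N\ge\tau_{ij}a-2N$.

For $0\le a\le1$, a change of variables gives

$$\mathbb E\psi(\xi_i+a)=e^a\Big(\tau_{ij}+c\int_J^{J+a}\psi(s)e^{-s}ds-c\int_0^a\psi(s)e^{-s}ds\Big).$$

The first integral is nonnegative because $J\ge2N$. The second is at most $a^2/2$. Using $0\le e^a-1-a\le a^2$, we obtain

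$$g(a)\ge(e^a-1)\tau_{ij}-2a^2\ge\tau_{ij}a-(2N+2)a^2 .$$

Since $N\ge2$, this proves (8).

*Step 3: Averaging over scales.* Let $\bar\tau_i=J^{-1}\sum_j\tau_{ij}$. For a deviation $\theta>0$, the numbers $a_j=\theta/\varepsilon_j$ form a geometric sequence with ratio $2$. Hence $\sum_j\min\{a_j,1/a_j\}\le4$. By (8), the deviation raises $\mathbb E\varphi_i$ by at least

$$\theta\Big(\bar\tau_i-\frac{3N}J\sum_j\min\{a_j,1/a_j\}\Big)\ge\theta\Big(\bar\tau_i-\frac{12N}J\Big).$$

Set $\eta_i=\bar\tau_i-13N/J$. Every deviation is then strictly unprofitable, so $\theta_1=\dots=\theta_{2n}=0$ is a strict equilibrium.

*Step 4: The loss.* By (7), $\sum_i\tau_{ij}\ge\mathbb E|\sum_i\sigma_i\xi_i|$ for every $j$.

Suppose all $2n$ members choose $\theta_i=1-1/J$. The aggregate reading is unchanged because $\sum_i\sigma_i=0$. Welfare therefore rises by

$$\Big(1-\frac1J\Big)\sum_i\eta_i\ge\Big(1-\frac1J\Big)\Big(\mathbb E\Big|\sum_i\sigma_i\xi_i\Big|-\frac{13N^2}J\Big).$$

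As $J\to\infty$, the right side tends to $2\kappa_n$ by Lemma 3. Multiplying by $V/2$ proves the lower bound. Proposition 1 and Theorem 1 show that B-NEM attains it. ∎

### Proof of Theorem 3

*Step 1: The community.* Fix $\delta\in(0,1)$. Let $w_1,\dots,w_N$ be independent with density $e^{-|w|}/2$. Member $i$ observes only $w_i$. Let $\xi_1,\dots,\xi_N$ be further independent variables, uniform on $[-1,1]$ and unobserved. For $s\ge0$, define

$$k(s)=\Pr\big[|w_2+\dots+w_N|<s\big],\qquad\nu(s)=\int_0^\infty k(s+a)e^{-a}da-\sqrt\delta .$$

Then $\nu\le1$, the derivative $\nu'$ is continuous and bounded, and $\nu-\nu'=k-\sqrt\delta$. By symmetry of the $w_l$,

$$\mathbb E\Big[\operatorname{sgn}\Big(\sum_lw_l\Big)\,\Big|\,w_i\Big]=\operatorname{sgn}(w_i)\,k(|w_i|).\tag{9}$$

Member $i$ chooses a measurable function $\theta_i=\theta_i(w_i)\in[0,1-\delta]$ and has

$$v_i=\operatorname{sgn}(w_i)\,\theta_i+\delta\xi_i,\qquad u_i=\mathbb E\big[\theta_i\,\nu(|w_i|)\big].$$

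This community is noisy and does not depend on the rule.

*Step 2: Every equilibrium has little trade.* Fix a rule and a possibly mixed equilibrium. For a member $i$ and a sign $\sigma$, let

$$b(\theta)=\mathbb E\,\varphi_i(\sigma\theta+\delta\xi_i,v_{-i}),\qquad R(s)=\sup_{0\le\theta\le1-\delta}\{\theta\nu(s)-b(\theta)\}.$$

By independence, $b(\theta)$ is the member's expected value of $\varphi_i$ for every $w_i$ of sign $\sigma$. The function $R$ is Lipschitz, and $R(0)\ge-b(0)\ge-\delta$ by (7).

The equilibrium choice attains $R(|w_i|)$ almost surely. Indeed, the supremum can be taken over a countable dense subset of the graph of $b$. If it were missed with positive probability, one fixed $\theta$ would improve the plan on a set of positive probability.

Where $R$ is differentiable and $\theta$ attains the supremum, $R'(s)=\theta\nu'(s)$. Since $|w_i|$ is a unit exponential, $\mathbb ER(|w_i|)=R(0)+\mathbb ER'(|w_i|)$. Averaging over the two signs, the member's surplus is at least $\mathbb E[\theta_i\nu'(|w_i|)]-\delta$. Equivalently,

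$$\mathbb E\varphi_i\le\mathbb E\big[\theta_ik(|w_i|)\big]-\sqrt\delta\,\mathbb E\theta_i+\delta .$$

On the other hand, (7) and (9) give

$$\sum_i\mathbb E\varphi_i\ge\mathbb E\Big[\operatorname{sgn}\Big(\sum_lw_l\Big)\sum_iv_i\Big]=\sum_i\mathbb E\big[\theta_ik(|w_i|)\big].$$

Hence $\sum_i\mathbb E\theta_i\le N\sqrt\delta$. Since $\nu\le1$, equilibrium welfare is at most $N\sqrt\delta$.

*Step 3: The optimum.* A sum of two independent unit exponentials has density $se^{-s}$. Together with (9), this gives

$$\sum_i\big(\mathbb E\nu(|w_i|)+\sqrt\delta\big)=\sum_i\mathbb E\big[|w_i|\,k(|w_i|)\big]=\mathbb E\Big|\sum_iw_i\Big|=2\kappa_N .$$

The last step is Lemma 3, since each $w_i$ is distributed as a difference of independent unit exponentials.

The mean absolute position of a simple random walk is $\mathbb E|\sum_i\operatorname{sgn}w_i|=2\kappa_{\lceil N/2\rceil}$. So, as $\delta\to0$, the welfare of the feasible profile $\theta_i\equiv1-\delta$ tends to $2\kappa_N-2\kappa_{\lceil N/2\rceil}$. Taking $\delta$ small and multiplying by $V/2$ proves the bound. The asymptotic statement follows from $\kappa_m\sim\sqrt{m/\pi}$. ∎

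### Proof of Proposition 2

Fix $\delta\in(0,M)$, and let $\xi$ be uniform on $(0,\delta/(1+\rho))$. Take $n$ buyers with readings $z_{it}=\theta_i+\xi$ and $n$ sellers with readings $z_{it}=-(\theta_i+\rho\xi)$, where each $\theta_i\in[0,M-\delta]$ is a constant. Any remaining member reads zero.

Give buyers the utility $\theta_i\sum_t\pi_t^b(\rho)$ and sellers the utility $-\theta_i\sum_t\pi_t^s(\rho)$. The community is noisy because $\rho\ne1$.

At $\theta=0$, the supply-demand ratio is $\rho$. A buyer who expands weakly raises the buy rate, and a seller who expands weakly lowers the sell rate. So $\theta=0$ is an equilibrium.

Setting every $\theta_i=M-\delta$ leaves the aggregate reading unchanged. It raises welfare by $n(M-\delta)\sum_t(\pi_t^b(\rho)-\pi_t^s(\rho))$. Let $\delta\to0$. ∎

### Proof of Proposition 3

In interval $t$, put $v_i=z_{it}/M$ and $x=\sum_iv_i$. Let $\Phi$ satisfy $\Phi'(a)=\max\{-1,\min\{a,1\}\}$. Charge member $i$ the amount $\frac12(\pi_t^++\pi_t^-)z_{it}+\frac12M\Delta_t\varphi_i$, where

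$$\varphi_i=\frac{|x|}N-\Phi(x-v_i)+\frac1N\sum_l\Phi(x-v_l).$$

The rule is symmetric and $\sum_i\varphi_i=|x|$, so Axioms 1 and 4 hold. For $x\ne0$,

$$\mu_i:=\frac{\partial\varphi_i}{\partial v_i}=\frac1N\Big(\operatorname{sgn}x+\sum_{l\ne i}\Phi'(x-v_l)\Big).$$

Thus $|\mu_1|\le1$ and $|\mu_i-\mu_1|\le2/N$. Also, $\mu_1=\operatorname{sgn}x$ whenever $|x|\ge2$.

The bills are Lipschitz, so (6) holds at any equilibrium $z$ of a noisy community. For a feasible profile $y$, write $\hat y_i=y_{it}/M$. Then

$$W(y)-W(z)\le\sum_t\frac{M\Delta_t}2\,\mathbb E\Big[\sum_i\mu_i(\hat y_i-v_i)-\Big|\sum_i\hat y_i\Big|+|x|\Big].$$

The bracket is at most $(|x|-\mu_1x)+2\sum_i|\mu_i-\mu_1|\le4+4$. Hence the loss is at most $4V$. ∎
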